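# What a ReLU Mask Cannot Hide: Identifying Generative Models under Probit and Threshold Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep models for data missing not at random (MNAR) use one network to generate the features and another to decide which of them are seen. We ask how far the second network can disguise the first. We consider Gaussian priors, Gaussian noise and continuous piecewise affine decoders. The masks threshold ReLU networks of the features, the latent variables and extra Gaussian noise, which includes the probit link.

For masks that hide no latent region outright, the answer is exact. No mask can alter the finite set of Gaussians that the decoder's affine pieces generate on an observed pattern, and suitable masks conceal everything else. We deduce that a ReLU decoder with generic weights, satisfying a width condition and two geometric conditions, is identified under every such mask, among all piecewise affine decoders of no greater latent dimension. For latent dimension $H$ and at least $2H+1$ features, wide random networks satisfy these conditions with probability tending to one. They need no auxiliary variable, and no record need contain more than two features, provided enough different pairs occur. With the logistic link, suitable masks confuse any decoder with any translate of it.

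## 1 Introduction

Imputation is reliable only if what was recorded determines the distribution of what was not. When missingness depends on observed values alone, likelihood inference can ignore the mechanism [3]. When data are MNAR, the mechanism must be modelled together with the features, and a change in one part of the model may be offset by a change in the other.

The GINA model of Ma and Zhang [1, 2] is an extreme case. A decoder maps a latent vector $Z\in\mathbb R^H$ to $D$ features. A mask network reads all the features, reads $Z$ as well, and decides what is recorded. Both networks are universal approximators, so one might expect the mask to be able to make any decoder imitate any other. Ma and Zhang state an identifiability guarantee that uses an auxiliary variable and records with at least $H$ observed features. That guarantee does not hold as stated (Section 4.2). The other guarantees we know restrict what the mask may depend on, or concern much smaller model classes (Section 5).

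We keep all of GINA's dependencies and ask: *which properties of the decoder can no mask network hide?* We assume Gaussian priors and noise, continuous piecewise affine decoders, and masks given by thresholded ReLU networks with Gaussian inputs for their randomness. We make three contributions.

- We determine exactly when masks that hide no latent region can make two models indistinguishable (Proposition 1). This needs no genericity or injectivity.
- Under explicit conditions, we show that generic ReLU decoders are identified from pairs of features, against competitors of any size and no greater latent dimension (Proposition 2). The mask is arbitrary within its class and may depend on the missing values. Wide random networks meet the conditions without an auxiliary variable (Proposition 3).
- We show that identification can fail with a logistic link, with one extra latent dimension, or with single features in place of pairs (Proposition 4).

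## 2 Background

### 2.1 Problem setting

**Notation.** The features are $X\in\mathbb R^D$. The mask $R\in\{0,1\}^D$ has $R_d=1$ when $X_d$ is recorded. For an index set $O$, the event $R_O=1$ means that all features in $O$ are recorded, possibly with others. The auxiliary variable $U$ is always observed and takes finitely many values, each with positive probability. It may be constant. The *observed law* is the joint law of $U$, $R$ and the recorded features.

**Definition 2.1 (Reference model).** A reference model $\theta=(H,(p_u),f,\Lambda)$ specifies

$$Z\mid U=u\ \sim\ p_u=N(m_u,\Sigma_u),\qquad X=f(Z)+\epsilon,\qquad \epsilon\sim N(0,\Lambda).$$

Here $\Sigma_u\succ0$, the matrix $\Lambda\succ0$ is diagonal, and $\epsilon$ is independent of $(Z,U)$. The decoder $f:\mathbb R^H\to\mathbb R^D$ is continuous and piecewise affine. That is, finitely many closed convex polyhedra with nonempty disjoint interiors cover $\mathbb R^H$, and on each such *cell* $C$ the decoder equals an affine map $f_C(z)=A_Cz+b_C$.

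We write $\theta'\sim\theta$ if $H'=H$, $\Lambda'=\Lambda$, and $f'=f\circ T$ for an affine bijection $T$ that carries every $p'_u$ to $p_u$. Equivalent models give the same law of $X$ given $U$.

**Definition 2.2 (Polyhedral mechanism).** A mechanism is *polyhedral* if, for each $u$, the mask is determined by the signs of finitely many affine functions of $(X,Z,\xi)$. Here $\xi$ is an independent standard Gaussian vector of any finite dimension. A nonempty set $O$ is *visible* if

$$P(Z\in B,\ R_O=1\mid U=u)>0\quad\text{for every }u\text{ and every nonempty open set }B.$$

The main example is GINA's mask with a probit link,

$$p(R\mid X,Z)=\prod_d\Phi(g_d(X,Z))^{R_d}\,\Phi(-g_d(X,Z))^{1-R_d},$$

where the $g_d$ are arbitrary ReLU networks. Under it every $O$ is visible. The class also contains hard self-masking thresholds, indicators that cause other indicators, and masks that depend on $U$. Another example is the rule that each person reports only their two largest features. Under that rule every pair is visible, and no larger set is.

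### 2.2 Challenges

With complete data, known noise and an injective decoder, one can deconvolve and examine each affine piece separately [11]. Here the mask acts after the noise, so deconvolution is unavailable. Observing only two features superimposes the pieces. Tails do not readily separate decoder from mask either, since a probit factor itself decays at a Gaussian rate. We separate them algebraically.

## 3 Establishing what survives the mask

**Definition 3.1 (Tangent Gaussians).** The *tangent Gaussian* of a cell $C$ in group $u$ is

$$\gamma_{C,u}=N\big(f_C(m_u),\ A_C\Sigma_uA_C^\top+\Lambda\big).$$

It is the law that $X$ would have if $f_C$ were used on all of $\mathbb R^H$. Let $\Gamma_{O,u}(\theta)$ be the set of marginals on $O$ of these Gaussians.

This finite set records neither where the cells lie nor how much probability they carry.

**Proposition 1 (Complete invariant).** *Let $\theta,\theta'$ be reference models for the same features and the same $U$. Let $\mathcal O$ be a nonempty family of nonempty sets of features. The following are equivalent.*

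1. *There are polyhedral mechanisms for $\theta$ and $\theta'$, each making every $O\in\mathcal O$ visible, that give the same observed law.*
2. *$\Gamma_{O,u}(\theta)=\Gamma_{O,u}(\theta')$ for all $O\in\mathcal O$ and all $u$.*

The proof is in Appendix A. The observed density is a sum of tangent Gaussians, each multiplied by the Gaussian probability of a moving polyhedral set. Along a line, these multipliers are iterated integrals of Gaussians. A Liouville-type argument shows that such multipliers cannot turn one Gaussian into a combination of others.

## 4 Establishing identifiability of ReLU decoders

### 4.1 Sufficient conditions

It remains to ask whether an unordered set of two-dimensional Gaussians can determine a network.

**Data setting D1.** The truth is a reference model whose decoder has $L\ge1$ hidden layers:

$$h_0=z,\qquad a_l=W_lh_{l-1}+c_l,\qquad h_l=\max(a_l,\alpha a_l),\qquad f=W_{L+1}h_L+c_{L+1}.$$

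The constant $\alpha\in[0,1)$ is fixed, so both ReLU and leaky ReLU are covered. "Weights" includes the biases. A *depth-$l$ region* is a nonempty set on which all preactivations in layers $1,\dots,l$ have prescribed nonzero signs. It is an open convex polyhedron, and on it each of those units has slope $1$ or $\alpha$. The only depth-$0$ region is $\mathbb R^H$.

**Assumption A1 (Width).** $D\ge2H+1$, and on every depth-$L$ region each hidden layer has at least $2H+1$ units of nonzero slope.

**Assumption A2 (No unit cuts every region).** Each unit in a layer $l\ge2$ has constant sign on at least one depth-$(l-1)$ region.

**Assumption A3 (No folding).** At least one of the following holds:

- (a) the identity is the only affine bijection that preserves all the priors $p_u$;
- (b) for some $u$, the depth-$1$ region containing $m_u$ is bounded.

Two diagonal priors satisfy (a) if their variance ratios are distinct and their means differ in every coordinate. Condition (b) needs no auxiliary variable.

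**Assumption A4 (Pairs).** $\mathcal O$ is a family of pairs of features. In some ordering of the features, it contains all pairs among the first $2H+1$, and it pairs each later feature with at least $H$ earlier ones.

Thus $HD$ suitably chosen pairs are enough.

**Proposition 2 (Identifiability under every polyhedral mechanism).** *Fix the architecture and the priors. Outside a Lebesgue-null set of weights, the following holds.*

*Let $\theta$ satisfy D1 and A1–A3, and let $\mathcal O$ satisfy A4. Let $\theta'$ be any reference model with $H'\le H$. Suppose that $\theta$ and $\theta'$ give the same observed law under polyhedral mechanisms, each of which makes the pairs in $\mathcal O$ visible. Then $\theta'\sim\theta$.*

The proof is in Appendix B. Only the true decoder has to be generic. The competitor may have any depth, width, weights, Gaussian priors and diagonal noise covariance, and neither mask has to be generic.

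**Proposition 3 (The assumptions are typical).** *Fix $H$, $L$, $\alpha$, the priors and $D\ge2H+1$. Give every hidden layer $n$ units. Draw the matrix entries from $N(0,2/\text{fan-in})$ and the biases from $N(0,1)$, all independently. With probability tending to one as $n\to\infty$, the weights avoid the null set of Proposition 2 and satisfy A1, A2 and A3(b).*

The proof is in Appendix C. No limit is needed for one leaky ReLU layer. If its width and $D$ are at least $2H+1$ and the priors satisfy A3(a), then A1–A3 hold for all weights.

**Remark: implications for imputation.** Consider any class of competitors allowed in Proposition 2 that contains the truth. A population maximum likelihood fit over this class reproduces the observed law, so its reference model is equivalent to $\theta$. It therefore recovers the complete-data law and all the conditionals $p_\theta(X_{O^c}\mid X_O,U)$ that GINA uses for imputation. This holds even if everyone reports only their two largest features. We do not claim that the mechanism is identified.

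### 4.2 Relaxing the assumptions

**Proposition 4 (Four ways to lose identifiability).**

1. *(Logistic link.) Take any reference model and any $c\in\mathbb R^D$. There are continuous piecewise affine functions $g_d(X,Z)$ such that $f$ with independent logistic masks of logits $g_d$, and $f+c$ with logits $-g_d$, give the same observed law.*

*In the remaining parts, $\theta$ satisfies D1 and A1, and its weights avoid the null set of Proposition 2.*

2. *(Larger latent space.) Some reference model with $H'=H+1$ has a different law of $X$, yet gives the same observed law as $\theta$ under suitable polyhedral mechanisms that make every set visible.*
3. *(Single features.) If $U$ is constant, some reference model with $H'=H$ has the same univariate marginals as $\theta$ and a different joint law.*
4. *(Folding.) Suppose that $H=L=1$, that $U$ is constant, that the prior is $N(0,1)$, and that all kinks of $f$ are positive. Then the conclusion of part 2 holds with $H'=1$ and decoder $f(|z|)$.*

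The proof is in Appendix D. By part 3, two is the smallest record size that works without an auxiliary variable. By part 4, A3 cannot simply be dropped. We do not claim that A1, A2 or A4 is necessary.

**Remark: relation to the original guarantee.** Part 1 contradicts Proposition 1 of [1, 2] as stated. Take the output biases as the only unknown decoder parameters. Each marginal then identifies its own bias, and every pattern has positive probability, so the assumptions there hold. Nevertheless, the biases are not identified. The proof there marginalises $p(X_O,R)$ over $R$, which uses masks under which $X_O$ is not recorded.

## 5 Related works

The closest earlier work is that of Miao, Ding and Geng [4]. They showed that, for a scalar normal outcome, a probit mechanism gives identifiability while a logistic one may not. They extended this to normal mixtures whose mechanism is linear in the outcome or has a prescribed form within each component. The contrast between the two links is theirs, and Proposition 4(1) applies their Example 3 conditionally on $Z$. We allow vector outcomes, deep decoders, and masks of unbounded complexity that depend on the latent variables.

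For multivariate MNAR data, identification has been obtained from graphical restrictions [5], from self-censoring with completeness conditions [6], and for linear latent factor models [7]. The not-MIWAE model [8] is a deep selection model without an identifiability guarantee. Xie, Xue and Wang [9] identify a deep model by excluding self-censoring conditionally on a separate latent variable, with the probability of a complete record bounded below. We need neither assumption, but we restrict the functional form, so the two results are not nested.

With complete data, Khemakhem et al. [10] identify latent variables using auxiliary information. Kivva et al. [11] remove that information for piecewise affine decoders under injectivity conditions. The idea of treating affine pieces as Gaussian components comes from their work. Symmetries of the priors, as in A3(a), are a known source of indeterminacy [12]. Wu, Dimakis and Sanghavi [13] learn one-layer ReLU generators from statistics of single coordinates and pairs, without MNAR selection.

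## 6 Conclusion

In the Gaussian, piecewise affine setting, polyhedral masks that hide no latent region can conceal everything about a model except its tangent Gaussians. For generic ReLU decoders satisfying A1–A3, the bivariate tangent Gaussians already determine the model among those of no greater latent dimension.

These are population results, and they rest on exact functional form. Polyhedral masks can approximate the logistic masks of Proposition 4(1), so no estimator is uniformly consistent over all polyhedral mechanisms. Smooth activations and discrete features are not covered. We leave open whether logistic masks preserve the covariances of the tangent Gaussians.

## Appendix A Proof of Proposition 1

Let $\mathcal Q$ be the additive group of real polynomials of degree at most two that vanish at $0$. Call its elements of degree two *letters*. For words $w$ in these letters, define entire functions by

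$$I_\emptyset=1,\qquad I_{qw}(t)=\int_0^te^{-q(s)}I_w(s)\,ds.$$

Let $\mathcal I$ be their real linear span. If $G\in\mathcal I$ and $q$ is a letter, every real antiderivative of $e^{-q}G$ lies in $\mathcal I$.

**Lemma 1.** *Let $W\sim N(0,I_n)$, let $v_j\in\mathbb R^n$, and let $\beta_j(t)$ be affine, for finitely many $j$. Let $G(t)$ be the probability that the quantities $v_j\cdot W-\beta_j(t)$ have prescribed signs. After finitely many points are removed from $\mathbb R$, the function $G$ agrees on each remaining interval with an element of $\mathcal I$.*

*Proof.* We use induction on $n$. A constraint with $v_j=0$ holds or fails throughout each of finitely many intervals, which also settles $n=0$. An equality constraint with $v_j\neq0$ gives $G=0$. So assume

$$G(t)=P\big(v_j\cdot W<\beta_j(t)\text{ for all }j\big),\qquad |v_j|=1.$$

If two constraints have the same boundary hyperplane for every $t$, then either one is redundant or $G=0$. We may therefore assume that the hyperplanes are distinct except at finitely many $t$.

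Where they are distinct, the partial derivative of the probability with respect to $\beta_j$ is $\phi(\beta_j)G_j$. Here $\phi$ is the standard normal density, and $G_j$ is the probability of the other constraints given $v_j\cdot W=\beta_j$. These derivatives are continuous, because the other hyperplanes meet the $j$th in relatively null sets. Hence

$$\frac{dG}{dt}=\sum_j\frac{d\beta_j}{dt}\,\phi(\beta_j(t))\,G_j(t),$$

a differentiation formula in the style of Plackett [14]. Each $G_j$ has the form in the lemma, in dimension $n-1$. Each nonzero coefficient of a $G_j$ is a constant multiple of $e^{-q}$ for a letter $q$. Integration completes the induction. ∎

**Lemma 2.** *Let $q_1,\dots,q_k\in\mathcal Q$ be distinct, and let $G_1,\dots,G_k\in\mathcal I$. If $\sum_ie^{-q_i}G_i=0$ on an open interval, then every $G_i$ is zero.*

*Proof.* We use Theorem 1 of [15], in the following form. Let $\mathbb F\supset\mathbb C$ be a field of meromorphic functions that is closed under differentiation and contains the entire functions $k_x$. If no nontrivial constant linear combination of the $k_x$ has an antiderivative in $\mathbb F$, then the iterated integrals of the $k_x$ are linearly independent over $\mathbb F$.

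Let $\mathbb F$ be generated over $\mathbb C(t)$ by the functions $e^{-q}$, $q\in\mathcal Q$. These functions are linearly independent over $\mathbb C(t)$, by their growth as $t\to+\infty$. Order $\mathcal Q$ by eventual sign at $+\infty$. Then $\mathbb F$ embeds in the field of Hahn series $\sum_qr_qe^{-q}$, with $r_q\in\mathbb C(t)$ and well-ordered support. The embedding respects the termwise derivation $re^{-q}\mapsto(r'-q'r)e^{-q}$.

Suppose that a combination $\sum_q\kappa_qe^{-q}$ over letters has an antiderivative in $\mathbb F$, with some $\kappa_q\ne0$. Comparing coefficients gives a rational function $r$ with

$$r'-q'r=\kappa_q.$$

A pole of $r$ would give a pole on the left, so $r$ is a nonzero polynomial. The left side then has degree $\deg r+1\ge1$, a contradiction.

Thus the $I_w$ are independent over $\mathbb F$. Write $G_i=\sum_w\kappa_{i,w}I_w$. The assumed identity extends to $\mathbb C$, so $\sum_i\kappa_{i,w}e^{-q_i}=0$ for every $w$. Hence all $\kappa_{i,w}$ vanish. ∎

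**Proof that 1 implies 2.** Fix $u$ and $O\in\mathcal O$. Let $P_C$ be the Gaussian law of $(Z,X,\xi)$ obtained by using $f_C$ everywhere. It agrees with the true law on the event $\{Z\in C\}$. The observable measure $P(X_O\in\cdot\,,R_O=1\mid U=u)$ therefore has density

$$\sum_{\gamma\in\Gamma_{O,u}(\theta)}\varphi_\gamma(x)\,G_\gamma(x),\qquad G_\gamma(x)=\sum_{C}P_C\big(Z\in C,\ R_O=1\mid X_O=x\big).$$

Here $\varphi_\gamma$ is the density of $\gamma$, and the second sum runs over the cells whose tangent Gaussian has marginal $\gamma$. By visibility, $\int\varphi_\gamma G_\gamma>0$ for each $\gamma\in\Gamma_{O,u}(\theta)$.

Given $X_O=x$, the remaining variables under $P_C$ are affine functions of $x$ and a standard Gaussian vector. The event $\{Z\in C,R_O=1\}$ is a finite disjoint union of sign conditions. By Lemma 1, $G_\gamma$ lies piecewise in $\mathcal I$ along every line.

Define $G'_\gamma$ in the same way for $\theta'$, and set either function to zero when $\gamma$ does not occur in its model. Equality of the observed laws gives

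$$\sum_\gamma\varphi_\gamma\,(G_\gamma-G'_\gamma)=0\quad\text{almost everywhere.}$$

For distinct $\gamma,\tilde\gamma$, the polynomial $\log(\varphi_\gamma/\varphi_{\tilde\gamma})$ is nonconstant. Choose a direction in which none of these finitely many polynomials has identically zero derivative. On almost every line in that direction, the identity holds almost everywhere, and the $\varphi_\gamma$ are multiples of $e^{-q_\gamma}$ with distinct $q_\gamma\in\mathcal Q$.

Apply Lemma 2 on each interval of each such line. By Fubini's theorem, $G_\gamma=G'_\gamma$ almost everywhere. Since $\int\varphi_\gamma G_\gamma>0$ exactly when $\gamma\in\Gamma_{O,u}(\theta)$, and likewise for $\theta'$, the two sets coincide.

**Proof that 2 implies 1.** Fix $u$, and let $N$ bound the number of cells in both models. Define a mechanism for $\theta$ as follows.

Draw $O\in\mathcal O$ and $k\in\{1,\dots,N\}$ uniformly, and let $C$ be the cell containing $Z$. Suppose that $k$ indexes a cell $C'$ of $\theta'$ whose tangent Gaussian has the same marginal on $O$ as that of $C$. Draw $Z'$ from the conditional law of the latent vector given $X_O$ under the Gaussian law $P'_{C'}$. Reveal exactly $O$ if $Z'\in C'$. In every other case, reveal nothing.

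This mechanism is polyhedral. The uniform draws can be made by thresholding Gaussians, and $Z'$ is affine in $X_O$ and fresh Gaussian noise. Every $O\in\mathcal O$ is revealed with positive probability at every $(x,z)$, because a matching $C'$ exists and the conditional law of $Z'$ is nondegenerate.

The density of the records that reveal exactly $O$ is

$$\frac1{N|\mathcal O|}\sum_{C,C'}\varphi_\gamma(x)\,P_C(Z\in C\mid X_O=x)\,P'_{C'}(Z'\in C'\mid X_O=x),$$

where the sum runs over pairs of cells with a common marginal $\gamma$. This expression is symmetric in the two models. The same construction for $\theta'$ thus gives the same densities, and so also the same probability of an empty record. ∎

## Appendix B Proof of Proposition 2

A *slope vector* $s$ assigns $1$ or $\alpha$ to every hidden unit. Freezing the slopes at $s$ gives affine maps $a_l^s$, $h_l^s$ and $f^s$. Call $s$ *realised* if it belongs to a depth-$L$ region. Call it *wide* if it has at least $2H+1$ nonzero entries in each layer. Under A1, every realised vector is wide.

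**Lemma 3.** *Let $D\ge2H+1$. For almost all weights, the following hold for all wide $s,t$ and all $u$.*

- **(G1)** *If $f^s(z)=f^t(\tilde z)$, then $z=\tilde z$ and $h_l^s(z)=h_l^t(\tilde z)$ for every $l$.*
- **(G2)** *No frozen preactivation, for any slope vector, vanishes at $m_u$. If $s\neq t$, then $f_d^s(m_u)\neq f_d^t(m_u)$ for every $d$.*
- **(G3)** *Any $H$ rows of the linear part of $f^s$ are independent.*
- **(G4)** *Any $H$ rows of $W_1$ are independent, and any $H+1$ first-layer units realise all combinations of slopes except exactly one.*
- **(G5)** *No frozen preactivation vanishes identically on the zero hyperplane of a nonconstant frozen preactivation of an earlier layer.*

*Proof.* There are finitely many slope vectors, so it suffices to treat each choice separately.

Fix the layers before $l$, and put $y=h_{l-1}^s(z)$ and $\tilde y=h_{l-1}^t(\tilde z)$. Unit $j$ of layer $l$ has equal outputs in the two computations exactly when its weights and bias are orthogonal to

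$$s_{l,j}(y,1)-t_{l,j}(\tilde y,1).$$

This vector is nonzero if $y\neq\tilde y$ and $s_{l,j}\neq0$. For each $(z,\tilde z)\in\mathbb R^{2H}$ with $y\ne\tilde y$, equal layer outputs thus confine the layer's parameters to a subspace of codimension at least $2H+1$. The union of these subspaces is semialgebraic of positive codimension, hence null.

The same argument applies to the output layer, with all slopes equal to $1$. Working backwards through the layers proves (G1). For almost all hidden weights, it also shows that $h_L^s(z)=h_L^t(\tilde z)$ already implies the conclusion of (G1).

Each instance of (G5), and of the first claim in (G2), excludes at most one value of a bias.

Suppose that $s\neq t$ and $h_L^s(m_u)=h_L^t(m_u)$. Then all hidden layers agree at $m_u$. A unit at which $s$ and $t$ differ must then have zero preactivation, which has been excluded. So $h_L^s(m_u)\ne h_L^t(m_u)$. Also $h_L^s$ is injective, by the case $s=t$. Almost every output matrix now gives (G3) and the rest of (G2).

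Finally, generic rows of $W_1$ have the stated independence. The preactivations of $H+1$ generic first-layer units range over a hyperplane $\sum_j\lambda_jx_j=\kappa$ in which $\kappa$ and all $\lambda_j$ are nonzero. This hyperplane misses exactly one open orthant, which proves (G4). ∎

We take the exceptional set of this lemma as the null set in Proposition 2. By (G2), no frozen preactivation is identically zero. So the closures of the depth-$L$ regions cover $\mathbb R^H$, and we use them as the cells of $\theta$. From now on, $C$ denotes a cell of the competitor $\theta'$.

### Step 1: Recovering the affine pieces

Fix $C$ and $u$, and put $B=A'_C\Sigma_u'^{1/2}$. By Proposition 1, on each pair in $\mathcal O$ the Gaussian $\gamma'_{C,u}$ has the same marginal as the tangent Gaussian of some realised $s$. By (G2), either coordinate of the mean determines $s$. The graph formed by $\mathcal O$ is connected, so one $s$ serves for all pairs.

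Let $E$ be the linear part of $f^s$ multiplied by $\Sigma_u^{1/2}$, and use subscripts for rows. We have $f'_C(m'_u)=f^s(m_u)$ and

$$B_iB_j^\top=E_iE_j^\top\quad(\{i,j\}\in\mathcal O),\qquad |B_d|^2+\Lambda'_{dd}=|E_d|^2+\Lambda_{dd}\quad(1\le d\le D).$$

We now use the factor analysis argument of Anderson and Rubin [16]. For $d\le2H+1$, split the other first $2H+1$ features into sets $I,J$ of size $H$. By (G3), the matrix $B_IB_J^\top=E_IE_J^\top$ is invertible. This forces $H'=H$, and then

$$|B_d|^2=B_dB_J^\top\,(B_IB_J^\top)^{-1}B_IB_d^\top=|E_d|^2.$$

The first $2H+1$ rows of $B$ and $E$ thus have the same Gram matrix. On these rows, $B_d=E_dQ$ for a single orthogonal matrix $Q$. By A4 and (G3), each later row is determined by its inner products with $H$ earlier rows. Hence $B=EQ$ and $\Lambda'=\Lambda$. It follows that

$$f'_C=f^s\circ T,\qquad T(z)=m_u+\Sigma_u^{1/2}Q\,\Sigma_u'^{-1/2}(z-m'_u),$$

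and $T$ carries $p'_u$ to $p_u$.

If another value of $U$ gives $f'_C=f^t\circ\tilde T$, then (G1) gives $T=\tilde T$, and (G2) gives $s=t$. We may therefore write

$$f'_C=f^{s_C}\circ T_C,$$

where the affine bijection $T_C$ carries every $p'_u$ to $p_u$. Every true tangent Gaussian must also be matched on a pair, so (G2) gives

$$\{s_C:\ C\text{ a cell of }\theta'\}=\{\text{realised slope vectors}\}.\tag{1}$$

### Step 2: Gluing the hidden layers

At a point shared by two cells, continuity of $f'$ and (G1) show that the two values of $T_Cz$ agree, and so do the hidden vectors. Thus

$$\Psi(z)=T_Cz,\qquad \hat h_l(z)=h_l^{s_C}(T_Cz),\qquad \hat a_l(z)=a_l^{s_C}(T_Cz)\qquad(z\in C)$$

define continuous functions on $\mathbb R^H$. Where $\hat a_{l,j}\neq0$, put $\hat s_{l,j}=\hat h_{l,j}/\hat a_{l,j}$. This function equals the corresponding entry of $s_C$ on each cell $C$. It is continuous and takes only two values, so it is locally constant.

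We have not yet shown that $\hat s_{l,j}$ is the slope that the activation function would choose.

### Step 3: Excluding folds

We show that $\Psi$ is an affine bijection. Under A3(a), each map $T_C\circ T_{\tilde C}^{-1}$ preserves all the priors, so all the $T_C$ are equal.

Under A3(b), change coordinates in both latent spaces so that $p_u=p'_u=N(0,I)$ for the given $u$. Each $T_C$ is then orthogonal. So $\Psi$ preserves norms and is $1$-Lipschitz, which gives

$$\langle\Psi z,\Psi\tilde z\rangle\ge\langle z,\tilde z\rangle.\tag{2}$$

Taking $\tilde z=\lambda z$ and using the equality case of the Cauchy–Schwarz inequality gives $\Psi(\lambda z)=\lambda\Psi z$ for $\lambda\ge0$.

By (G2), we can write the zero hyperplane of first-layer unit $j$ as $\{y:v_j\cdot y=1\}$. By A3(b), every vector is a nonnegative combination of the $v_j$. The set $\{z:v_j\cdot\Psi z<1\}$ is star-shaped about $0$, and $\hat a_{1,j}$ does not vanish on it. Therefore, wherever $\hat s_{1,j}$ is defined,

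$$\hat s_{1,j}(z)\neq\hat s_{1,j}(0)\quad\Longrightarrow\quad v_j\cdot\Psi z>1.\tag{3}$$

Let $\tau$ be the vector of true first-layer slopes at $0$. We claim that $\hat s_1(0)=\tau$.

Fix $j$. By Carathéodory's theorem, $-v_j$ is a positive combination of linearly independent vectors $v_i$, $i\in I$. Independence forces $j\notin I$. By (G4), the set $J=I\cup\{j\}$ has $H+1$ elements. No point $y$ satisfies $v_i\cdot y>1$ for all $i\in J$. Hence the unique unrealised combination of slopes on $J$ is the one opposite to $\tau$.

By (3), no $s_C$ is opposite to $\hat s_1(0)$ throughout $J$. By (1), that combination is unrealised too. The two combinations must coincide, which proves the claim.

Now take any $e\ne0$, and write it as a positive combination of independent vectors $v_i$, $i\in I$. By independence, some realised slope vector is opposite to $\tau$ throughout $I$. By (1) and (3), some $z$ satisfies $v_i\cdot\Psi z>1$ for all $i\in I$, so $e\cdot\Psi z>0$. As $e$ was arbitrary, the convex cone generated by the image of $\Psi$ is all of $\mathbb R^H$.

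We finish with a classical argument for non-expanding maps of spheres (compare [17]). Given $z_0$, choose finitely many $z_i$ and $\lambda_i\ge0$ with $\lambda_0=1$ and $\sum_i\lambda_i\Psi z_i=0$. By (2), for every $z$,

$$0=\sum_i\lambda_i\langle\Psi z_i,\Psi z\rangle\ge\Big\langle\sum_i\lambda_iz_i,\ z\Big\rangle .$$

This forces $\sum_i\lambda_iz_i=0$. Equality must then hold term by term, so $\langle\Psi z_0,\Psi z\rangle=\langle z_0,z\rangle$. Thus $\Psi$ preserves inner products and is an orthogonal linear map.

### Step 4: Excluding reversed units

Reparametrise $\theta'$ so that $\Psi$ is the identity. Call a point *regular* if it is interior to a cell of $\theta'$ and no frozen preactivation vanishes there. Regular points are dense. We prove by induction on $l$ that $\hat s_l$ equals the true slope vector of layer $l$ at regular points.

Suppose that this holds for the earlier layers. By continuity, $\hat a_l=a_l$ everywhere. Let $P$ be a depth-$(l-1)$ region. In (1), select the slope vectors whose first $l-1$ layers are those of $P$. This shows that $\hat s_l$ and the true slopes of layer $l$ range over the same set at the regular points of $P$.

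Fix a unit $j$ of layer $l$. Its preactivation is affine on $P$, so $\hat s_{l,j}$ is constant on each of the convex sets $P\cap\{a_{l,j}>0\}$ and $P\cap\{a_{l,j}<0\}$. If only one of them is nonempty, $\hat s_{l,j}$ is correct on it. If both are nonempty, it takes both values. It is then either correct on both sets or *reversed*, meaning wrong on both.

Suppose that the closures of two regions share an $(H-1)$-dimensional set. By (G5), this set contains a point at which $a_{l,j}\ne0$. Near that point, both $\hat s_{l,j}$ and the true slope are constant. So the unit is correct on both regions or reversed on both. Any two regions are joined by a chain of such neighbours, along a segment that avoids the faces of codimension two. Each unit is therefore correct everywhere or reversed everywhere.

For $l\ge2$, A2 excludes reversal. For $l=1$, choose $H+1$ units that include $j$. Exchanging the two slopes of the reversed units maps the realised combinations on these units onto themselves. It must then fix the unique unrealised combination from (G4), so none of these units is reversed.

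The induction gives $\hat h_L=h_L$, and hence $f'=f$ in the new coordinates. Together with Step 1, this proves $\theta'\sim\theta$. ∎

## Appendix C Proof of Proposition 3

The weights have a density, so they avoid the null set almost surely. Below, "with high probability" means with probability tending to one.

**A1.** Only $\alpha=0$ needs proof. A family of $n$ affine functions on $\mathbb R^H$ realises at most $(n+1)^H$ strict sign vectors. Thus there are at most $(n+1)^{Hl}$ depth-$l$ regions.

Multiplying the weights and bias of each unit in layer $l$ by an independent random sign preserves their law. It also makes the sign vector of that layer, on each depth-$l$ region, uniformly distributed. The probability that some depth-$l$ region has at most $2H$ active units in layer $l$ is therefore at most

$$(n+1)^{Hl+2H}\,2^{-n}\longrightarrow0.$$

**A3(b).** Fix $z_1=m_u$ and any $z_2\neq z_1$, and put $r=n^{-0.9}$. Cover the unit sphere by finitely many balls of radius $1/4$ centred at unit vectors $e$.

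For each $i$ and $e$, consider the event that a first-layer unit has weight vector $w$ with $|w-e|\le1/4$ and preactivation at $z_i$ in $(-r/2,0)$. Its probability is at least a constant times $r$. Since $nr\to\infty$, such units exist for all $i$ and $e$ with high probability.

If $y$ is a unit vector with $|y-e|\le1/4$, then $w\cdot y\ge1/2$. So that unit's preactivation is positive at $z_i+\lambda y$ for all $\lambda\ge r$. Hence the depth-$1$ region containing $z_i$ lies within distance $r$ of $z_i$.

**A2.** Fix $l\ge2$. With high probability, $\|W_1\|=O(\sqrt n)$ and the other hidden matrices have bounded operator norm. The Jacobian of $h_{l-1}$ then has norm $O(\sqrt n)$. Given the earlier layers, each gradient $\nabla a_{l,j}(z_i)$ is a centred Gaussian with bounded covariance. With high probability, all these gradients have norm at most $n^{0.1}$.

On these events, a unit with $|a_{l,j}(z_i)|>n^{-0.8}$ has constant sign on the depth-$(l-1)$ region containing $z_i$. It remains to show that every unit has this property for $i=1$ or $i=2$.

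Given the earlier layers, the pairs $(a_{l,j}(z_1),a_{l,j}(z_2))$ are independent, identically distributed centred Gaussians. The bias is independent of their difference, so their covariance has determinant at least

$$\frac2n\,|h_{l-1}(z_1)-h_{l-1}(z_2)|^2.$$

The corresponding pairs in the first layer are nondegenerate, since $z_1\neq z_2$. By the law of large numbers and induction over the layers, the covariance converges in probability to a constant matrix, and the displayed quantity has a positive limit. So, with high probability, the conditional density of each pair is bounded.

Both coordinates then have absolute value at most $n^{-0.8}$ with conditional probability $O(n^{-1.6})$. A union bound over fewer than $Ln$ units proves A2. ∎

## Appendix D Proof of Proposition 4

**Part 1.** Let $\sigma$ be the logistic function, and put

$$g_d(x,z)=\frac{c_d\,(x_d-f_d(z))-c_d^2/2}{\Lambda_{dd}}.$$

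Then $e^{g_d}$ is the ratio of the density of $N(f_d(z)+c_d,\Lambda_{dd})$ to that of $N(f_d(z),\Lambda_{dd})$. Since $\sigma(g)=e^g\sigma(-g)$, the two models have the same density of $X_d$ on the event $R_d=1$, given $Z=z$. They therefore also give $R_d=0$ the same probability. The pairs $(X_d,R_d)$ are independent given $Z$, so the observed laws agree.

For parts 2 and 4, note that $f$ is injective by (G1), and that convolution with a fixed Gaussian is injective. Different laws of the input to $f$ thus give different laws of $X$.

**Part 2.** Let $Z_0$ be a conditionally independent copy of $Z_1$ given $(Z_2,\dots,Z_H,U)$. Given $U$, the vector $(Z_0,Z)$ is a nondegenerate Gaussian. Define

$$f'(z_0,z)=f\big(\max(z_0,z_1),z_2,\dots,z_H\big).$$

Its affine pieces are the realised maps $f^s$, applied to $z$ or to $(z_0,z_2,\dots,z_H)$, and every realised $s$ occurs. Both arguments have law $p_u$, so the tangent Gaussians are unchanged. Proposition 1, with $\mathcal O$ the family of all nonempty sets, supplies the mechanisms. The laws of $X$ differ because $\mathbb E\max(Z_0,Z_1)>\mathbb EZ_1$.

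**Part 3.** Standardise the prior, and put $f'(z)=(f_1(-z),f_2(z),\dots,f_D(z))$. The univariate marginals are unchanged.

The tangent Gaussian of $f'$ at the origin has mean $f(0)$. Its covariances between feature $1$ and the other features are the negatives of those for $f$, and by (G3) they are not all zero. By (G2), only one tangent Gaussian of $f$ has mean $f(0)$. The two sets of tangent Gaussians therefore differ. Proposition 1, applied with no missing entries, shows that the joint laws differ.

**Part 4.** Every affine piece of $f$ occurs on $(0,\infty)$. The pieces of $f(|z|)$ are therefore the maps $f^s(\pm z)$, which have the same tangent Gaussians as the maps $f^s$. Proposition 1 supplies the mechanisms. The laws of $X$ differ because $|Z|$ and $Z$ have different laws. ∎
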